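# Limits set by the communication graph on consensus-based current sharing with unequal ratings in DC microgrids

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

The secondary control layer of Tucci, Meng, Guerrero and Ferrari-Trecate is known to be stable when all converters have the same rating, or when the communication network is matched to the power lines. We ask how much rating mismatch a given communication network tolerates when the lines are unknown. We use their reduced models, with resistive lines and constant-current loads.

For every connected vertex-transitive communication graph with unit weights, the tolerated relative mismatch is $\sqrt{\lambda_2/\lambda_N}$ up to an absolute factor, where $\lambda_2$ and $\lambda_N$ are the extreme nonzero Laplacian eigenvalues. On planar graphs with $N$ nodes, bounded degree and bounded weight spread it is $O(N^{-1/2})$, even if the weights are tuned with knowledge of the ratings and lines. Finally, no sufficiently large network with unit weights and at most $d$ neighbors per unit tolerates a rating ratio of $30d$, while $d$-regular Ramanujan graphs tolerate every ratio below $d-1$. All destabilizing electrical networks are single feeders.

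## 1 Introduction

In a DC microgrid (mG), Distributed Generation Units (DGUs) should supply the load in proportion to their ratings while keeping the average voltage at its nominal value. Tucci, Meng, Guerrero and Ferrari-Trecate [1] obtain both goals with one consensus integrator per DGU. The closed loop is governed by the product $\mathbb Q=LDM$ of the communication Laplacian, the diagonal matrix of inverse ratings and the electrical Laplacian.

Stability is proved in [1] in two cases. If the ratings are equal, any two connected graphs are allowed. If they differ, the identity $LDM=MDL$ is required, and it is enforced by copying the line conductances into the communication weights. Appendix C of [1] shows that some condition is needed, through a nine-node example whose ratings differ by a factor above 1600. This leaves open which communication networks support unequal ratings when the lines are not known.

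Later controllers [2, 3] avoid the matching condition, but they change the control law and regulate a rating-weighted average of the voltages. The sufficient conditions of [4], for a related AC scheme, involve the electrical network. Lemma 3 of [5] asserts that $MLD$ is always stable. Since $MLD$ and $LDM$ have the same spectrum, this is incompatible with the example in [1] and with the results below. For a different controller, [6] shows that redistributing weak communication weights can cause instability.

The work closest in spirit is [7], where consensus of order three or higher is shown to lose stability as the algebraic connectivity vanishes. Here one integrator per node is enough, and the instability comes from the interaction of two graphs. We know of no earlier upper bound on the mismatch tolerated by a prescribed communication graph.

**Paper contributions.** A classical inequality for products of positive definite matrices [8, 9] gives a sufficient condition that does not involve the lines (Proposition 3). Our contribution is two constructions showing how little this condition can be improved. Both assume communication weights in an interval $[1,W]$.

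1. Theorem 1 bounds the tolerated mismatch of every connected communication graph by a connectivity index. One choice of ratings and lines defeats all weights in $[1,W]$ at once. For unit weights, the bound matches Proposition 3 within a factor 60 on every vertex-transitive graph, of any size and degree. A weaker bound holds with identical power lines.
2. Theorem 2 shows that connectivity cannot compensate for a small degree. If each DGU has at most $d$ neighbors and $N\ge Cd^5W\log(2dW)$, the tolerated rating ratio is at most $30\min\{W,300\}\,d$. The linear dependence on $d$ is optimal.

Destabilizing $LDM$ is easy if $M$ may be any positive semidefinite matrix: it suffices to find a negative direction of the quadratic form of $LD$. The difficulty is that $M$ must come from a network of positive resistors.

**Paper organization.** Section 2 recalls the model and defines the tolerance. Section 3 presents the results, and Section 4 gives examples that can be checked by hand. The two theorems are proved in Appendices A and B.

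**Notation and basic definitions.** The node set is $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. The indicator vector of a set $U$ is $\mathbf 1_U$, and $e_i=\mathbf 1_{\{i\}}$. We denote by $H^1$ the space of vectors with zero average and by $\Pi$ the orthogonal projection onto it. For a Laplacian $A$ with pseudoinverse $A^\dagger$, we write $\|x\|_{A^\dagger}^2=x^TA^\dagger x$. A *feeder* is an electrical network whose graph is a path through all nodes.

**Proposition 1.** *Let $A$ be the Laplacian of a connected graph with edge weights $a_e>0$, and let $x\in H^1$.*

*(i) $\|x\|^2_{A^\dagger}$ is the minimum of $\sum_e\phi_e^2/a_e$ over all edge flows $\phi$ with nodal injections $x$. Moreover, $(x^Ty)^2\le\|x\|_{A^\dagger}^2\,y^TAy$ for all $y$.*

*(ii) The effective resistances $r_{ij}=\|e_i-e_j\|^2_{A^\dagger}$ form a metric. For unit weights, $r_{ij}$ is at most the graph distance, and the sum of $r_{ij}$ over the edges is $N-1$.*

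*(iii) If the graph is a path whose $k$-th edge has resistance $R_k$, then $A^\dagger=\sum_{k=1}^{N-1}R_kz_kz_k^T$, where $z_k=\Pi\mathbf 1_{P_k}$ and $P_k$ consists of the first $k$ nodes of the path.*

*Proof.* Points (i) and (ii) are standard [10]. They include Thomson's principle and Foster's theorem. On a path, the only flow with injections $x$ carries $z_k^Tx$ on edge $k$, so (iii) follows from (i). ∎

## 2 Consensus-based secondary control

### 2.1 Closed-loop model

DGU $i$ has rating $s_i>0$ and output current $I_{ti}$. As in [1], its voltage reference is corrected according to

$$
\dot{\Delta V}_i=-k_I\sum_{j\ne i}a_{ij}\Big(\frac{I_{ti}}{s_i}-\frac{I_{tj}}{s_j}\Big),\qquad \mathbf I_t=\mathbf I_L+M\mathbf V. \tag{1}
$$

Here $k_I>0$, the load currents $\mathbf I_L$ are constant, and $M$ is the conductance Laplacian of a connected electrical network. The primary loops are modeled by unit gains, $\mathbf V=\mathbf V_{ref}+\mathbf{\Delta V}$, or by first-order filters, $\dot{\mathbf V}=\omega_c(\mathbf V_{ref}+\mathbf{\Delta V}-\mathbf V)$ with $\omega_c>0$.

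**Assumption 1.** The communication graph $\mathcal G_c$ is undirected and connected. The weights $a_{ij}=a_{ji}$ of its links lie in $[1,W]$.

A common factor can be moved into $k_I$, so $W$ only bounds the ratio between weights. We denote by $L$ the weighted Laplacian of $\mathcal G_c$, by $0<\lambda_2\le\dots\le\lambda_N$ its nonzero eigenvalues, and by $L_0$ the Laplacian of $\mathcal G_c$ with unit weights.

### 2.2 Spectrum of the matrix $\mathbb Q$

Set

$$
S=\mathrm{diag}(s),\qquad D=S^{-1},\qquad \widetilde S=S-\frac{ss^T}{\mathbf 1^Ts},\qquad \mathbb Q=LDM .
$$

Note that $\widetilde S\mathbf 1=0$ and $0\preceq\widetilde S\preceq S$. The range of $\mathbb Q$ lies in $H^1$. We call $\mathbb Q$ *stable* if all eigenvalues of its restriction to $H^1$ have positive real part, and *unstable* if one of them has negative real part.

**Proposition 2.** *(i) If $\mathbb Q$ is unstable, both models have an exponentially growing mode for all $k_I,\omega_c>0$. If $\mathbb Q$ is stable, the unit-gain model is exponentially stable on $H^1$ for all $k_I>0$, and the first-order model is exponentially stable on $H^1\times H^1$ for all small enough $k_I>0$.*

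*(ii) The restriction of $\mathbb Q$ to $H^1$ is invertible. For a feeder, its eigenvalues $\lambda$ satisfy*

$$
\sum_\lambda\frac1\lambda=\sum_{k=1}^{N-1}R_k\,z_k^T\widetilde SL^\dagger z_k . \tag{2}
$$

*In particular, $\mathbb Q$ is unstable if the right-hand side is negative.*

*Proof.* An eigenvalue $\lambda$ gives the pole $-k_I\lambda$ in the unit-gain model. In the first-order model it gives the roots of $\mu^2+\omega_c\mu+\omega_ck_I\lambda=0$. Both roots have negative real part if $k_I(\mathrm{Im}\,\lambda)^2<\omega_c\,\mathrm{Re}\,\lambda$, and one has positive real part if the opposite strict inequality holds. This proves (i).

For every $y$, we have $\widetilde Sy\in H^1$, and $D\widetilde Sy-y$ is a constant vector. Hence $\mathbb QM^\dagger\widetilde SL^\dagger=LD\widetilde SL^\dagger=\Pi$. So $M^\dagger\widetilde SL^\dagger$ inverts $\mathbb Q$ on $H^1$, and it vanishes on $\mathbf 1$. Taking its trace and using Proposition 1(iii) gives (2). ∎

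When the closed loop is stable, the references are equal and $\mathbf{\Delta V}(0)\in H^1$, current sharing and voltage balancing follow from the analysis of equilibria in [1, Section 4].

### 2.3 Tolerance to unequal ratings

Scaling all ratings by a common factor does not affect the stability of $\mathbb Q$. Ratings with largest-to-smallest ratio $\kappa$ can therefore be placed in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon=(\kappa-1)/(\kappa+1)$.

**Definition 1.** The *tolerated mismatch* $\varepsilon^*(L)$ is the supremum of all $\varepsilon\in[0,1)$ such that $\mathbb Q$ is stable for all ratings in $[1-\varepsilon,1+\varepsilon]$ and all connected electrical networks. The *tolerated ratio* is $\kappa^*(L)=(1+\varepsilon^*)/(1-\varepsilon^*)\in[1,\infty]$.

## 3 Analysis of line-independent stability

### 3.1 A sufficient condition

The following benchmark is an application of the criterion of Strang [8], in the geometric form due to Gustafson [9].

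**Proposition 3.** *Under Assumption 1,*

$$
\varepsilon^*(L)\ \ge\ \frac{2\sqrt{\lambda_2\lambda_N}}{\lambda_2+\lambda_N}\ \ge\ \sqrt{\frac{\lambda_2}{\lambda_N}} .
$$

*Proof.* Let $\mu=(\lambda_N-\lambda_2)/(\lambda_N+\lambda_2)$ and suppose that $\varepsilon^2+\mu^2<1$. For a real nonzero $u\in H^1$,

$$
\|(1-\varepsilon^2)Du-u\|\le\varepsilon\|u\|,\qquad \Big\|\frac{2}{\lambda_2+\lambda_N}Lu-u\Big\|\le\mu\|u\|.
$$

The angle between $Du$ and $Lu$ is thus at most $\arcsin\varepsilon+\arcsin\mu<\pi/2$, so $u^TLDu>0$.

Now let $\mathbb Qx=\lambda x$, where $x\ne0$ is a complex vector with zero average, and put $u=Mx$. Then $u^*LDu=\lambda\,x^*Mx$. The left-hand side has positive real part and $x^*Mx>0$, so $\mathrm{Re}\,\lambda>0$. ∎

**Remark 1.** Call a $d$-regular graph, $d\ge3$, *Ramanujan* if all its adjacency eigenvalues on $H^1$ have modulus at most $2\sqrt{d-1}$. With unit weights, $\mu\le2\sqrt{d-1}/d$, and Proposition 3 gives $\kappa^*\ge d-1$. For fixed $d$, a uniformly random $d$-regular graph satisfies the eigenvalue bound up to $o(1)$ with probability tending to one [11]. It therefore has $\kappa^*\ge d-1-o(1)$.

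### 3.2 The effect of poor connectivity

Define the index $\rho$ of the unweighted graph $\mathcal G_c$ by

$$
\frac N\rho=\max\big\{\|f\|^2_{L_0^\dagger}:\ f\in H^1,\ \|f\|_\infty\le1\big\}. \tag{3}
$$

Relaxing the constraint to $\|f\|^2\le N$ would give the algebraic connectivity $\lambda_2(L_0)$, so $\rho\ge\lambda_2(L_0)$. Let $d_{\min}$ be the smallest number of neighbors of a node, and set $\chi=\min\{1,30/d_{\min}\}$.

**Theorem 1.** *Let $\mathcal G_c$ be connected, $W\ge1$ and $0<\varepsilon<1$.*

*(i) If $\varepsilon>3\sqrt{W\chi\rho}$, there are ratings in $[1-\varepsilon,1+\varepsilon]$ and a feeder such that $\mathbb Q$ is unstable for every choice of link weights in $[1,W]$. All lines of the feeder except one have the same resistance.*

*(ii) If $\varepsilon>23\sqrt W\rho^{1/4}$, the same holds with a feeder whose lines all have the same resistance.*

*Proof.* See Appendix A. ∎

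**Remark 2.** The ratings and the feeder are fixed before the weights. A designer who knows both still cannot stabilize (1) without adding links or widening the spread of the weights.

The index $\rho$ is easy to estimate.

**Proposition 4.** *Let $\mathcal G_c$ be connected.*

*(i) If $1\le|U|\le N/2$ and $|\partial U|$ links leave $U$, then $\rho\le N|\partial U|/|U|^2$.*

*(ii) If $\mathcal G_c$ is vertex-transitive, then $\rho\le2\pi\lambda_2(L_0)$.*

*(iii) If $\mathcal G_c$ is planar with maximum degree $d$, then $\rho\le16\pi d/N$.*

*Proof.* For (i), apply Proposition 1(i) with $y=\mathbf 1_U$ and $x=\mathbf 1_U-\frac{|U|}{N-|U|}\mathbf 1_{\mathcal V\setminus U}$.

Next, let $p_1,\dots,p_N$ be unit vectors with zero sum, and let $\mathcal E$ be the sum of $\|p_i-p_j\|^2$ over the links. Take a standard Gaussian vector $g$ and put $y_i=g^Tp_i$, so that $y\in H^1$. The vector $f=\frac12\Pi\,\mathrm{sign}(y)$ is admissible in (3), and $f^Ty=\frac12\|y\|_1$. Hence

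$$
\tfrac14\|y\|_1^2\le(N/\rho)\,y^TL_0y .
$$

Since $\mathbb E\|y\|_1^2\ge2N^2/\pi$ and $\mathbb E\,y^TL_0y=\mathcal E$, we get $\rho\le2\pi\mathcal E/N$.

In a vertex-transitive graph, the orthogonal projector onto the eigenspace of $\lambda_2(L_0)$ has constant diagonal. Its normalized columns give $\mathcal E=N\lambda_2(L_0)$, which proves (ii). For a planar graph, Spielman and Teng construct unit vectors in $\mathbb R^3$ with zero sum and $\mathcal E\le8d$, in their proof that $\lambda_2(L_0)\le8d/N$ [12]. This proves (iii). ∎

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $\mathcal G_c$ is vertex-transitive and has unit weights, then*

$$
\sqrt{\lambda_2/\lambda_N}\ \le\ \varepsilon^*(L)\ \le\ 60\sqrt{\lambda_2/\lambda_N}.
$$

*(ii) If $\mathcal G_c$ is planar with maximum degree $d$, then $\varepsilon^*(L)\le22\sqrt{Wd/N}$.*

*(iii) Every set $U$ with $|U|\le N/2$ satisfies $|\partial U|\ge\varepsilon^*(L)^2|U|^2/(9WN)$.*

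*Proof.* Theorem 1 gives $(\varepsilon^*)^2\le9W\chi\rho$. Points (ii) and (iii) then follow from Proposition 4 and $\chi\le1$. A vertex-transitive graph is regular, so $\lambda_N\le2d_{\min}$ and $\chi\le60/\lambda_N$. Therefore $(\varepsilon^*)^2\le1080\pi\lambda_2/\lambda_N$. The lower bound in (i) is Proposition 3. ∎

By (iii), a family of networks with bounded weight spread can tolerate a fixed mismatch only if every bisection cuts a number of links proportional to $N$.

### 3.3 The effect of a small number of neighbors

Theorem 1 gives no information on very good expanders. For them, stability is limited by a second mechanism, which involves only twelve DGUs and their neighbors.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let every DGU have at most $d\ge2$ communication neighbors, and let $N\ge Cd^5W\log(2dW)$. Then there are ratings with ratio $30\min\{W,300\}\,d$ and a feeder for which $\mathbb Q$ is unstable. In particular,*

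$$
\kappa^*(L)\le30\min\{W,300\}\,d .
$$

*Proof.* See Appendix B. ∎

**Remark 3.** Fix $d\ge3$ and let $N\to\infty$ with $Nd$ even. By Remark 1 and Theorem 2, the largest ratio tolerated by a unit-weight network of maximum degree $d$ lies between $d-1-o(1)$ and $30d$. For large $N$, order $\kappa$ neighbors per DGU are thus necessary and sufficient to tolerate a ratio $\kappa$. Weights help only at a high price: exceeding $9000d$ requires $W\log(2dW)>N/(Cd^5)$, a spread almost linear in $N$.

**Remark 4.** Unlike in Theorem 1, the ratings and the feeder in Theorem 2 may depend on the weights. The line resistances may also differ widely.

## 4 Examples

### 4.1 A communication chain

Let $N$ be even and let $\mathcal G_c$ be the path $1,2,\dots,N$ with unit weights. Put $v=(1,-1,\dots,1,-1)^T$, let $f$ equal $1$ on the first half of the chain and $-1$ on the second, and take $s_i=1-\varepsilon f_iv_i$. Then $\widetilde Sv=v-\varepsilon f$. By Proposition 1(iii), applied to $L$,

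$$
v^T\widetilde SL^\dagger v=\sum_{k<N,\ k\text{ odd}}\big(1-\varepsilon\min\{k,N-k\}\big)\le\frac N2-\frac{\varepsilon N^2}{8}.
$$

Consider a feeder that visits the odd DGUs first. Then $z_{N/2}=v/2$, so (2) is negative when $\varepsilon>4/N$ and the middle line has large resistance. Since $\lambda_2=4\sin^2\frac{\pi}{2N}$ and $\lambda_N=4\cos^2\frac{\pi}{2N}$, we obtain

$$
\sin(\pi/N)\le\varepsilon^*\le4/N .
$$

A chain of 100 DGUs therefore tolerates a mismatch of $\pm3.1\%$ on every electrical network, and does not tolerate more than $\pm4\%$.

For a small instance, take $N=6$, ratings $(1,5,1,1,5,1)$ and the feeder $1,3,5,2,4,6$ with resistances $1,1,31,1,1$. Formula (2) gives

$$
\frac{131}{84}+\frac{47}{21}-\frac{31}{4}+\frac{47}{21}+\frac{131}{84}=-\frac{13}{84},
$$

so this mG is unstable for every $k_I>0$.

### 4.2 Other topologies

For unit weights, Proposition 3, Corollary 1 and Theorem 2 give the following values.

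| Communication graph | Tolerance |
|---|---|
| Ring | $\varepsilon^*=\Theta(1/N)$ |
| Square grid | $\varepsilon^*=\Theta(N^{-1/2})$ |
| Torus of fixed dimension $m$ with equal sides | $\varepsilon^*=\Theta(N^{-1/m})$ |
| Hypercube | $\varepsilon^*=\Theta((\log N)^{-1/2})$ |
| Large $d$-regular Ramanujan graph | $d-1\le\kappa^*\le30d$ |

## 5 Conclusions

The equal-rating assumption of [1] can be relaxed without knowledge of the lines, to an extent set by the communication graph. In large mGs with bounded weight spread, a fixed mismatch requires bisections of linear size, and a rating ratio $\kappa$ requires a maximum degree of order $\kappa$. Random regular graphs meet both requirements with the optimal order of degree.

The best constant in Theorem 2 remains open, as does a two-sided formula for $\varepsilon^*$ on general graphs. Our results concern protocol (1) and the reduced models of [1]. They do not cover resistive loads, full converter dynamics, or the modified controllers of [2, 3].

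## Appendix A. Proof of Theorem 1

The plan is to split the DGUs into two groups and choose the ratings so that the line joining the groups contributes a negative term to (2). In this appendix, $\|\cdot\|_\dagger$ denotes $\|\cdot\|_{L_0^\dagger}$, and $r_{ij}$ is the effective resistance in the unweighted graph $\mathcal G_c$.

The first lemma provides the split. Its proof combines systematic sampling [13], pairwise rounding [14] and a clustering rule used in facility location [15].

**Lemma 1.** *Let $x\in[-1,1]^N$ be such that $(N+\mathbf 1^Tx)/2$ is an integer. There is $\xi\in\{-1,1\}^N$ with $\mathbf 1^T\xi=\mathbf 1^Tx$ and $\|\xi-x\|_\dagger^2\le\chi N$.*

*Proof.* Call node $i$ *free* if $|x_i|<1$. We modify $x$ by random steps that preserve its sum and have zero conditional mean. The expected squared seminorms of such steps add up. We call them the *costs* of the steps.

*Tree step.* Let $T$ be a tree in $\mathcal G_c$ containing all free nodes. Root it and number its nodes in depth-first order. Let $Z_k=\sum_{i\le k}(1+x_i)/2$, and note that the last $Z_k$ is an integer. Draw $\theta$ uniformly in $[0,1)$ and define

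$$
\frac{1+\xi_k}{2}=\lfloor Z_k+\theta\rfloor-\lfloor Z_{k-1}+\theta\rfloor\in\{0,1\}.
$$

Outside $T$, set $\xi=x$. Then $\mathbb E\xi=x$ and the sum is preserved.

Over any interval of indices, the sum of $(1+\xi_k)/2$ takes at most two consecutive integer values, so its variance is at most $1/4$. The nodes below an edge of $T$ form an interval. Hence the flow on $T$ with injections $\xi-x$ has mean square at most 1 on each edge. By Proposition 1(i), the cost is at most the number of edges of $T$. A spanning tree gives the bound $N$.

*Pair step.* Given two free nodes $i,j$, consider the values of $t$ for which $x+t(e_i-e_j)\in[-1,1]^N$. They form an interval of length at most 2 with zero in its interior. Choose one of its endpoints at random so that $\mathbb Et=0$. Then $\mathbb Et^2\le1$, so the cost is at most $r_{ij}$. At least one of the two nodes stops being free.

*The bound $30N/d_{\min}$.* Let $B_i$ consist of the $\lceil d_{\min}/2\rceil$ neighbors of $i$ that are closest to it in effective resistance, and let $b_i=\max_{j\in B_i}r_{ij}$. At least $d_{\min}/2$ neighbors $j$ have $r_{ij}\ge b_i$. Proposition 1(ii) therefore gives $\sum_ib_i\le4N/d_{\min}$.

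Scan the nodes by increasing $b_i$. Make $i$ the leader of a new cluster if $B_i$ is disjoint from the sets $B_\ell$ of all earlier leaders. Otherwise, put $i$ in the cluster of an earlier leader $\ell$ with $B_i\cap B_\ell\ne\emptyset$. There are $m\le2N/d_{\min}$ clusters. Each node $i$ is within resistance $2b_i$ and graph distance 2 of its leader.

Go through each cluster in the same order. Whenever the current node $i$ and an earlier node $j$ of the cluster are both free, apply a pair step. Its cost is at most $2b_i+2b_j\le4b_i$, and it leaves at most one free node among those visited in that cluster. The total cost is at most $16N/d_{\min}$.

Leaders of adjacent clusters are at distance at most 5. Hence the remaining free nodes lie in a tree with at most $5(m-1)+2m\le14N/d_{\min}$ edges. A tree step completes the rounding, with total cost at most $30N/d_{\min}$. Some outcome is no worse than the expectation. ∎

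**Lemma 2.** *One has $\mathrm{tr}\,L_0^\dagger\le6N/\sqrt\rho$.*

*Proof.* A vector admissible in (3) can be routed on a spanning tree with flows at most $N/2$. Hence $1/\rho\le N^2/4$, and $b=\lceil\sqrt{2/\rho}\,\rceil$ is at most $N$. Cut the depth-first order of a spanning tree into consecutive blocks of sizes between $b$ and $2b-1$. For each block $B$,

$$
\sum_{i\in B}(L_0^\dagger)_{ii}=\frac1{|B|}\Big(\|\mathbf 1_B\|_\dagger^2+\sum_{i<j,\ i,j\in B}r_{ij}\Big).
$$

Let $\sigma=\sum_B\pm\mathbf 1_B$ with independent uniform signs. Since $\Pi\sigma/2$ is admissible in (3), we have $\sum_B\|\mathbf 1_B\|_\dagger^2=\mathbb E\|\sigma\|_\dagger^2\le4N/\rho$.

Inside $B$, each $r_{ij}$ is at most the length of the depth-first walk between the first visits to the first and last nodes of $B$. These lengths sum to at most $2N$. Therefore

$$
\mathrm{tr}\,L_0^\dagger\le\frac{4N}{\rho b}+2N(b-1)\le\frac{4\sqrt2\,N}{\sqrt\rho}.\qquad∎
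$$

**Proof of Theorem 1.** Let $f$ attain the maximum in (3). Let $\nu=0$ for even $N$ and $\nu=1$ for odd $N$. Apply Lemma 1 to $x=\frac\varepsilon3f+\frac\nu N\mathbf 1$ and put

$$
u=\xi-x\in H^1,\qquad v=\Pi\xi=u+\frac\varepsilon3f,\qquad s_i=1-\frac{2\varepsilon f_i}{3v_i}.
$$

Since $|v_i|\ge1-\nu/N\ge2/3$, the ratings lie in $[1-\varepsilon,1+\varepsilon]$. The vector $Sv=u-\frac\varepsilon3f$ belongs to $H^1$, so $\widetilde Sv=Sv$.

For all weights in $[1,W]$ we have $L_0^\dagger/W\preceq L^\dagger\preceq L_0^\dagger$. By polarization,

$$
z^T\widetilde SL^\dagger z\le\Phi(z):=\frac14\|(I+\widetilde S)z\|_\dagger^2-\frac1{4W}\|(I-\widetilde S)z\|_\dagger^2 .
$$

The quadratic form $\Phi$ does not depend on the weights. By (2), it suffices to find a feeder with $\sum_kR_k\Phi(z_k)<0$. Our choice of ratings gives

$$
\Phi(v)=\|u\|_\dagger^2-\frac{\varepsilon^2}{9W}\|f\|_\dagger^2\le N\Big(\chi-\frac{\varepsilon^2}{9W\rho}\Big). \tag{4}
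$$

Let the feeder visit first the $n_+=(N+\nu)/2$ nodes with $\xi_i=1$, and then the other $n_-$ nodes. Then $z_{n_+}=v/2$.

*(i)* The right-hand side of (4) is negative. Take $R_k=1$ for $k\ne n_+$, and take $R_{n_+}$ large enough.

*(ii)* The hypothesis implies $\rho<1$. By (4) and Lemma 2,

$$
\Phi(v)+9\,\mathrm{tr}\,L_0^\dagger\le\frac N{\sqrt\rho}\Big(1+54-\frac{529}9\Big)<0. \tag{5}
$$

In particular, $\Phi(v)<0$. Take all $R_k=1$, and order each of the two groups uniformly at random.

Consider a group of size $n$ and the line separating $k<n$ of its nodes, at one end of the feeder, from all other nodes. The corresponding vector $z$ has mean $\frac k{2n}v$. Its covariance is $\frac{k(n-k)}{n(n-1)}$ times an orthogonal projector. Since $\|I+\widetilde S\|\le3$,

$$
\mathbb E\,\Phi(z)\le\frac{k^2}{4n^2}\Phi(v)+\frac94\,\frac{k(n-k)}{n(n-1)}\,\mathrm{tr}\,L_0^\dagger .
$$

We have $\sum_{k=1}^{n-1}k^2/n^2\ge n/3-1/2$ and $\sum_{k=1}^{n-1}\frac{k(n-k)}{n(n-1)}\le(n+1)/6$. Sum over both groups, add the term $\Phi(v)/4$ of the middle line, and use $N+2\le2N$. This gives

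$$
\mathbb E\sum_k\Phi(z_k)\le\frac N{12}\big(\Phi(v)+9\,\mathrm{tr}\,L_0^\dagger\big).
$$

By (5), some ordering makes the sum negative. ∎

## Appendix B. Proof of Theorem 2

We find twelve nearly identical neighborhoods in $\mathcal G_c$, give large ratings to their centers, and connect them electrically in an unstable cyclic pattern. Set $\beta=\min\{W,300\}\,d\ge2$. We may assume $N>d+1$.

A *star* consists of a center $i$ and a nonempty set $J$ of its neighbors, called leaves. Links between leaves are allowed. Let $L_{UU}$ be the principal submatrix of $L$ on $U=\{i\}\cup J$. Since $\mathcal G_c$ is connected, every proper principal submatrix of $L$ is positive definite and has an entrywise nonnegative inverse. We define the parameters $(g,p,q)$ of the star by

$$
\begin{bmatrix}e_i&\mathbf 1_J\end{bmatrix}^TL_{UU}^{-1}\begin{bmatrix}e_i&\mathbf 1_J\end{bmatrix}=g\begin{bmatrix}p&1\\1&\beta q\end{bmatrix}. \tag{6}
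$$

**Lemma 3.** *There are at least $N/(300d^5W)$ pairwise disjoint stars, with no link between any two of them, such that*

$$
0<p\le\frac{100}{99},\qquad0<q\le1,\qquad\frac{0.99}{dW}\le g\le2d .
$$

*Proof.* Let $w_i=\sum_ja_{ij}\in[1,dW]$ and $w=\sum_iw_i\ge N$. Call a link *heavy* if $a_{ij}\ge\max\{w_i,w_j\}/\beta$. For $W\le300$, all links are heavy. For $W>300$, charging each other link to its endpoint with larger $w_i$ shows that their total weight is at most $w/300$.

Let $J_i$ be the set of nodes joined to $i$ by heavy links, and let $m_i=\sum_{j\in J_i}a_{ij}/w_j\le d$. Then

$$
\sum_iw_im_i=\sum_{\{i,j\}\text{ heavy}}a_{ij}\Big(\frac{w_i}{w_j}+\frac{w_j}{w_i}\Big)\ge\frac{298}{300}\,w .
$$

Nodes with $m_i<0.99$ contribute at most $\frac{297}{300}w$, and every other node contributes at most $d^2W$. So at least $N/(300d^2W)$ nodes have $m_i\ge0.99$.

A ball of radius 3 contains at most $1+d+d(d-1)+d(d-1)^2\le d^3$ nodes. We can therefore select at least $N/(300d^5W)$ of these nodes at mutual distance at least 4. Their stars $(i,J_i)$ are disjoint and have no links between them.

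Fix one such star and write $J=J_i$. Put

$$
a=(a_{ij})_{j\in J},\qquad h=L_{JJ}^{-1}a,\qquad\delta=\mathbf 1^Th,\qquad\gamma=(w_i-a^Th)^{-1}.
$$

Block inversion in (6) gives

$$
g=\gamma\delta,\qquad p=\frac1\delta,\qquad\beta q=\delta+\frac{\mathbf 1^TL_{JJ}^{-1}\mathbf 1}{\gamma\delta}.
$$

From $h\ge0$ and $w_jh_j=a_{ij}+\sum_{k\in J}a_{jk}h_k$, we get $h_j\ge a_{ij}/w_j$. From $L_{JJ}\mathbf 1\ge a$, we get $h\le\mathbf 1$. Hence $0.99\le\delta\le d$, which gives the bound on $p$.

With $\alpha=w_i/\beta$ we have $a\ge\alpha\mathbf 1$. Thus $\mathbf 1^TL_{JJ}^{-1}\mathbf 1\le\delta/\alpha$ and $1/\gamma\le w_i-\alpha\delta$. It follows that $\beta q\le\delta+(w_i-\alpha\delta)/\alpha=\beta$.

Finally, $1/\gamma$ is the minimum of $y^TLy$ over vectors with $y_i=1$ that vanish outside the star. Some path of at most two links leads from $i$ out of the star, so this minimum is at least $1/2$. Hence $1/(dW)\le\gamma\le2$, which gives the bounds on $g$. ∎

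We now describe the cyclic pattern. It has twelve *buses* $A_k,B_k$, with $k\in\mathbb Z_6$. Let $M_0$ be the Laplacian of the six unit edges $\{A_k,B_k\}$. There are also twelve *slots*, each consisting of an ordered pair of buses and a number $c$:

$$
(A_k,B_{k+2})\ \text{ with }c=30,\qquad(B_k,A_{k-1})\ \text{ with }c=3,\qquad k\in\mathbb Z_6 .
$$

Given a number $t$ and one triple $(g,p,q)$ per slot, form a $12\times12$ matrix $K$ by adding, for each slot, the block

$$
g\begin{bmatrix}cp&c\\t&q\end{bmatrix} \tag{7}
$$

in the rows and columns of its ordered pair.

**Lemma 4.** *There is an absolute constant $\eta>0$ with the following property. Let $t\in[0,\frac12]$, and let all slots have $g>0$, $p\in[0,\frac{100}{99}]$ and $q\in[0,1]$. If the twelve triples $(\log g,p,q)$ differ by at most $\eta$ in each coordinate, then $\det(M_0-\lambda K)$ is a nonzero polynomial with a root of negative real part.*

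*Proof.* Suppose first that all triples are equal, with $g=1$. Both $M_0$ and $K$ commute with the shift $k\mapsto k+1$. For each sixth root of unity $\omega$, they act on vectors of the form $x_{A_k}=x_1\omega^k$, $x_{B_k}=x_2\omega^k$ as

$$
\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\qquad\text{and}\qquad K_\omega=\begin{bmatrix}30p+q&30\omega^2+t\omega\\3\omega^{-1}+t\omega^{-2}&3p+q\end{bmatrix}.
$$

Let $T_\omega$ be the sum of the four entries of $K_\omega$. Then

$$
\det(M_0-\lambda K)=\prod_{\omega^6=1}\lambda\,(\lambda\det K_\omega-T_\omega).
$$

For $\omega=\pm1$ we have $T_\omega\ge26$. For the other roots, $|\mathrm{Im}\,T_\omega|\ge26\cdot\frac{\sqrt3}2$. So the polynomial is nonzero.

Take $\omega=e^{\mathrm i\pi/3}$. Using $\omega^3=-1$, we find

$$
T_\omega=33p+2q+27\omega^2,\qquad\det K_\omega=(30p+q)(3p+q)-33t-90\omega-t^2\bar\omega .
$$

In the given parameter range, $|\mathrm{Re}\,T_\omega|\le22$ and $|\mathrm{Re}\det K_\omega|\le82$. The imaginary parts are $27\frac{\sqrt3}2$ and $-(90-t^2)\frac{\sqrt3}2$, respectively. Therefore

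$$
\mathrm{Re}\big(T_\omega\overline{\det K_\omega}\big)\le22\cdot82-\frac34\cdot27\cdot89.75<-13 .
$$

The root $\lambda=T_\omega/\det K_\omega$ thus has negative real part.

By Rouché's theorem, the matrices $K$ satisfying the conclusion form an open set. This set contains the compact family just considered, and hence a neighborhood of it of fixed radius. It is also invariant under positive scaling. Dividing $K$ by the value of $g$ in one slot proves the lemma. ∎

**Proof of Theorem 2.** The range of the triples $(\log g,p,q)$ in Lemma 3 is covered by at most $C'\log(2dW)$ cubes of side $\eta$, where $C'$ is an absolute constant. For $C\ge3600C'$, one cube contains the triples of twelve stars. Assign these stars to the twelve slots.

*Ratings.* Give the center of each selected star the rating $c\beta$, where $c$ is the number of its slot. Give all other DGUs the rating 1. The rating ratio is $30\beta$.

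*Buses.* Put the center of each star in the first bus of its slot and its leaves in the second. This partitions the union $U$ of the stars into twelve nonempty sets. Let $X\in\{0,1\}^{U\times12}$ be the indicator matrix of the partition.

There are no links between the stars, so $L_{UU}$ is block diagonal with one block per star. By (6) and (7),

$$
X^TS_{UU}L_{UU}^{-1}X=\beta K,\qquad\text{with }t=1/\beta\le1/2 .
$$

By Lemma 4, $\det(M_0-\lambda\beta K)$ is a nonzero polynomial with a root of negative real part.

*Lines.* Connect the DGUs of each bus in a path with conductances $\tau$. For each $k$, join one end of the path of $A_k$ to one end of the path of $B_k$ by a unit conductance. The resulting Laplacian on $U$ is $M_U=\tau M_1+M_2$, where $\mathrm{Ker}\,M_1=\mathrm{Range}\,X$ and $X^TM_2X=M_0$.

Complete $X$ to an invertible matrix $F=[X\ \ Y]$, so that $Y^TM_1Y$ is positive definite. Dividing the last $|U|-12$ rows by $\tau$ shows that, as $\tau\to\infty$,

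$$
\tau^{12-|U|}\det\big(F^T(M_U-\lambda S_{UU}L_{UU}^{-1})F\big)\longrightarrow\det(Y^TM_1Y)\,\det(M_0-\lambda\beta K)
$$

coefficientwise in $\lambda$. By Rouché's theorem, for some finite $\tau$ the left-hand side has a root of negative real part. This root is an eigenvalue of $L_{UU}D_{UU}M_U$.

Extend $M_U$ by zeros to an $N\times N$ matrix $M'$. The columns of $LDM'$ outside $U$ vanish, and its block on $U$ is $L_{UU}D_{UU}M_U$. So $LDM'$ has the same eigenvalue.

The graph of $M'$ consists of six disjoint paths and isolated nodes. Join them end to end with lines of small conductance. This yields a feeder and, by continuity of the eigenvalues, an unstable matrix $\mathbb Q$. ∎

**Remark 5.** In a triangle-free $d$-regular graph with unit weights, every full neighborhood has $(g,p,q)=(1/(d-1),1,1)$. No covering argument is then needed, and $\kappa^*\le30d$ holds as soon as $N>11d^3$.
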